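# Rescaling and the Generalized Gâteaux Subdifferential of Quasi-convex Functions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** A continuous strictly increasing rescaling of a quasi-convex function leaves its quasi-subdifferential unchanged. It does change the generalized Gâteaux subdifferential, which consists of weak limits of derivatives and may contain no nonzero vector. For a continuous quasi-convex function on a separable Hilbert space whose local minimizers are global, we construct one rescaling, arbitrarily close to the identity, after which the closed convex hull of the generalized Gâteaux subdifferential equals the quasi-subdifferential at every non-minimizing point. The condition on local minimizers is necessary, and the result fails in Hilbert spaces of density at least the continuum. The passage to limits cannot be replaced by random sampling. Every separable Hilbert space of dimension at least two carries a quasi-convex function, Hölder continuous of every order $p<1$ on bounded sets, each of whose rescalings has a nonzero derivative at no more than one point of each level set, and only on a Gaussian null set. Under the hypotheses of the first result, we also identify a rescaling that maximizes the probability of a nonzero derivative at a Gaussian point.

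**Keywords** Quasi-convex function · Quasi-subdifferential · Generalized Gâteaux subdifferential · Monotone rescaling · Singular foliation

**Mathematics Subject Classification (2010)** 26B25 · 49J52 · 90C26

## 1 Introduction

Consider the problem

$$\min f(x)\quad\text{s.t.}\quad x\in X, \tag{1}$$

where $f$ is a continuous quasi-convex function on a Hilbert space $\mathbb H$ and $X$ is closed and convex. Subgradient methods for (1) use at each step a unit normal to a strict level set of $f$; see [4,10,11]. The normals at $x$ form the quasi-subdifferential $\partial^{\mathrm Q}f(x)$, which is seldom available in closed form. Burachik, Hu and Yang [4] therefore introduced the generalized Gâteaux subdifferential $\partial^{\mathrm G}f(x)$, the set of weak limits of Gâteaux derivatives at points tending to $x$. They proved that $\partial^{\mathrm G}f(x)\subseteq\partial^{\mathrm Q}f(x)$ [4, Proposition 3], and proposed this inclusion as a source of directions for their interior quasi-subgradient method.

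For a finite convex function on $\mathbb R^n$, limits of gradients generate the whole subdifferential [17, Theorem 25.6]. Continuous quasi-convex functions also have many points of differentiability, by results of Crouzeix [6] in $\mathbb R^n$ and of Rabier [15] and Tišer and Zajíček [19] in separable Banach spaces. However, these results do not say that any derivative is nonzero. If $S$ is a strictly increasing continuous function with no finite nonzero derivative and $e\neq0$, then $f=S(\langle\cdot,e\rangle)$ satisfies $\partial^{\mathrm G}f(x)\subseteq\{0\}$ everywhere.

In this example the fault lies in the scale on which $f$ is measured. Replacing $f$ by $\theta\circ f$, with $\theta$ continuous and strictly increasing, changes neither the solutions of (1) nor $\partial^{\mathrm Q}f$, and the choice $\theta=S^{-1}$ makes the function linear. This suggests the following question.

*Can every continuous quasi-convex function be rescaled so that its derivatives produce its quasi-subgradients?*

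The answer depends on whether limits are allowed.

If they are, and $\mathbb H$ is separable, the only obstruction is a local minimizer that is not global. In its absence, a single $\theta$ gives

$$\overline{\operatorname{co}}\;\partial^{\mathrm G}(\theta\circ f)(x)=\partial^{\mathrm Q}f(x)\quad\text{at every non-minimizing point }x. \tag{2}$$

Moreover, this $\theta$ yields at such points every vector that any other rescaling yields (Theorem 1). No differentiability or Lipschitz hypothesis is involved. Separability cannot simply be dropped (Theorem 2).

Without limits the answer is negative in every separable space of dimension at least two. We construct a function with smooth level sets such that every rescaling has a nonzero derivative at no more than one point of each level set, and only on a Gaussian null set (Theorem 4). On bounded sets, this function can be given any concave modulus of continuity $\omega$ with $\omega(r)/r\to\infty$ as $r\downarrow0$. It cannot be locally Lipschitz. Under the hypotheses of Theorem 1, we also show that the distribution function of $f$ is the best rescaling for Gaussian sampling. In $\mathbb R^n$, we characterize when some rescaling has a nonzero gradient at almost every non-minimizing point (Theorem 3).

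Rescalings with a nonvanishing gradient or with Lipschitz bounds are classical in utility theory, under differentiability or Lipschitz hypotheses on the family of level sets [8,12]. An ordinal notion of gradient is studied in [16]. Normal cones to level sets have been expressed through limits of subgradients of convex functions [5] and through limits of other normals [2]. The inverse problem of recovering a function from its normal cones is treated in [7]. To our knowledge, neither (2) nor the obstruction in Theorem 4 appears in the literature.

The construction in Theorem 4 builds on Katok's foliation, as described by Milnor [13], in which a set of full measure meets each leaf at most once. We take from it the idea of Bernoulli measures whose parameter varies along the leaves. We add convexity, infinitely many parameters, an almost Lipschitz modulus, and a pointwise conclusion valid for all rescalings.

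Section 2 collects the tools. Section 3 proves (2) and discusses its hypotheses. Section 4 studies the set of points with a nonzero derivative, and Section 5 concludes.

## 2 Notation and preliminary results

Let $\mathbb H$ be a real Hilbert space. We write $\mathbb B(x,r)$ for a closed ball, $\rightharpoonup$ for weak convergence and $\overline{\operatorname{co}}$ for the closed convex hull. Throughout, $h:\mathbb H\to\mathbb R$ is continuous, quasi-convex and nonconstant. Put

$$\operatorname{lev}^<_h(x):=\{y:h(y)<h(x)\},\qquad D_h:=\{x:h(x)>\inf h\}.$$

Both sets are open, and the first is convex.

**Definition 1** (see [4]) The quasi-subdifferential and the generalized Gâteaux subdifferential of $h$ at $x$ are

$$\partial^{\mathrm Q}h(x):=\{g:\langle g,y-x\rangle\le0\text{ for all }y\in\operatorname{lev}^<_h(x)\},$$

$$\partial^{\mathrm G}h(x):=\{g:\ h'(x_i)\rightharpoonup g\text{ for some }x_i\to x\}.$$

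Here $h'(x_i)$ is the Gâteaux derivative, which is required to exist at each $x_i$.

For $x\in D_h$, the separation theorem gives $\partial^{\mathrm Q}h(x)\ne\{0\}$.

**Definition 2** A *scale* for $h$ is a continuous strictly increasing function $\theta$ on the interval $h(\mathbb H)$. We write $h_\theta:=\theta\circ h$. The set of points where $h_\theta$ has a nonzero Gâteaux derivative is denoted by $A_\theta$.

Clearly $\partial^{\mathrm Q}h_\theta=\partial^{\mathrm Q}h$ and $A_\theta\subseteq D_h$.

**Assumption 1** *$\mathbb H$ is separable, and every local minimizer of $h$ is a global minimizer.*

Under Assumption 1, for $x\in D_h$ and $g\in\partial^{\mathrm Q}h(x)$,

$$\langle g,y-x\rangle>0\quad\Longrightarrow\quad h(y)>h(x). \tag{3}$$

Indeed, a point $y$ with $h(y)=h(x)$ is not a local minimizer, so it lies in the closure of $\operatorname{lev}^<_h(x)$.

It is convenient to normalize quasi-subgradients by a linear condition.

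**Definition 3** A *chart* is a pair $(U,v)$, where $U\subseteq D_h$ is an open ball and $v\in\mathbb H$, such that for some $M>0$,

$$\mathbb B(y-v,1/M)\subseteq\operatorname{lev}^<_h(y)\quad\text{for all }y\in U.$$

In a chart we put $G(y):=\{g\in\partial^{\mathrm Q}h(y):\langle g,v\rangle=1\}$. A point $x\in U$ is *smooth* if $G(x)$ has a single element, denoted by $g(x)$. It is *strongly smooth* if, in addition, $\sup_{m\in G(y)}\|m-g(x)\|\to0$ as $y\to x$.

Whenever $h(z)<h(x)$, continuity provides a chart $(U,x-z)$ with $x\in U$. Hence, in a separable space, $D_h$ is covered by countably many charts, and their vectors $v$ may be taken from any given dense set.

Part (ii) of the next lemma is a form of the closedness result of [3]. Part (iv) is a Kenderov-type statement; compare [1].

**Lemma 1** *Let Assumption 1 hold and let $(U,v)$ be a chart.*

(i) *For $y\in U$, we have $\emptyset\neq G(y)\subseteq\mathbb B(0,M)$ and $\partial^{\mathrm Q}h(y)=\mathbb R_+G(y)$.*

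(ii) *If $y_i\to y$ in $U$ and $g_i\in G(y_i)$, then a subsequence of $\{g_i\}$ converges weakly to an element of $G(y)$. If $y$ is smooth, then $g_i\rightharpoonup g(y)$.*

(iii) *$h$ is strictly increasing on each segment in $U$ with direction $v$.*

(iv) *The strongly smooth points are dense in $U$.*

*Proof* (i) Let $0\ne g\in\partial^{\mathrm Q}h(y)$. Testing $g$ against the point $y-v+g/(M\|g\|)$ gives $\|g\|\le M\langle g,v\rangle$.

(ii) By (i), a subsequence has a weak limit $g$, and $\langle g,v\rangle=1$. If $h(z)<h(y)$, then $h(z)<h(y_i)$ for large $i$. Thus $\langle g_i,z-y_i\rangle\le0$, and in the limit $\langle g,z-y\rangle\le0$. The second assertion follows by applying the first to every subsequence.

(iii) This follows from (3).

(iv) For $\delta>0$ and $q$ with $\langle q,v\rangle=1$, let

$$F(q,\delta):=\{y\in U:G(y)\cap\mathbb B(q,\delta)\ne\emptyset\}.$$

This set is closed in $U$ by (ii). Put $K:=1+M\|v\|$. We claim that

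$$\|m-q\|\le K\delta\quad\text{whenever }y\in\operatorname{int}F(q,\delta)\text{ and }m\in G(y). \tag{4}$$

The vector $w_0:=m-q-\langle m,m-q\rangle v$ satisfies

$$\langle m,w_0\rangle=0,\qquad\langle q,w_0\rangle=-\|m-q\|^2,\qquad\|w_0\|\le K\|m-q\|.$$

Let $w:=w_0+\sigma v$ with $\sigma>0$. For small $s>0$ there is $g\in G(y+sw)\cap\mathbb B(q,\delta)$. By (3), $h(y+sw)>h(y)$, so $\langle g,w\rangle\ge0$. Hence $\langle q,w\rangle\ge-\delta\|w\|$, and letting $\sigma\downarrow0$ proves (4).

For fixed $\delta$, countably many sets $F(q,\delta)$ cover $U$. By Baire's theorem, the union $O_\delta$ of their interiors is dense in $U$, and so is $\bigcap_kO_{1/k}$. By (4), every point of this intersection is strongly smooth. □

**Lemma 2** *Let Assumption 1 hold, let $(U,v)$ be a chart, let $x\in U$, and let $\theta$ be a scale. Then $x\in A_\theta$ if and only if $x$ is smooth and $\varphi(s):=h_\theta(x+sv)$ has a finite positive derivative at $0$. In this case $h_\theta'(x)=\varphi'(0)g(x)$. If $x$ is also strongly smooth, this is a Fréchet derivative.*

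*Proof* Let $\xi:=h_\theta'(x)\neq0$ and $g\in G(x)$. If $\langle\xi,w\rangle<0$, then $h(x+sw)<h(x)$ for small $s>0$, so $\langle g,w\rangle\le0$. Therefore $g\in\mathbb R_+\xi$. Since $\langle g,v\rangle=1$, we obtain $\varphi'(0)=\langle\xi,v\rangle>0$ and $g=\xi/\varphi'(0)$.

Conversely, let $x$ be smooth, and fix $w\in\mathbb H$ and $\varepsilon>0$. For $s>0$ put

$$y:=x+sw,\qquad y^\pm:=x+s(\langle g(x),w\rangle\pm\varepsilon)v.$$

Take $m\in G(y)$ and $m^-\in G(y^-)$. For small $s$, Lemma 1(ii) gives

$$\langle m,y^+-y\rangle=s(\langle g(x)-m,w\rangle+\varepsilon)>0,\qquad\langle m^-,y-y^-\rangle=s(\langle m^--g(x),w\rangle+\varepsilon)>0.$$

By (3),

$$\varphi\big(s(\langle g(x),w\rangle-\varepsilon)\big)\le h_\theta(x+sw)\le\varphi\big(s(\langle g(x),w\rangle+\varepsilon)\big).$$

As $\varepsilon$ is arbitrary, $h'_\theta(x)=\varphi'(0)g(x)$. At a strongly smooth point, these inequalities hold for small $s$ uniformly in $\|w\|\le1$, which gives Fréchet differentiability. □

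By Lemma 1(ii), for each $w$ the function $y\mapsto\operatorname{diam}\langle G(y),w\rangle$ is upper semicontinuous. Taking $w$ in a countable dense set shows that the smooth points form a Borel set. Lemma 2 then shows that $A_\theta$ is Borel.

Two lemmas on functions of one variable complete the preparation. The first prescribes the behaviour of a scale at densely many levels.

**Lemma 3** *Let $I$ be an open interval, let $\varepsilon:I\to(0,\infty)$ be continuous, and let $\{t_j\}$ be a dense sequence of distinct points of $I$. For each $j$, let $u_j$ be continuous and strictly increasing near $t_j$, with $u_j(t_j)=0$. Then there is a continuous strictly increasing $\theta:I\to\mathbb R$ such that $|\theta(t)-t|\le\varepsilon(t)$ on $I$ and*

$$\lim_{t\to t_j}\frac{\theta(t)-\theta(t_j)}{u_j(t)}=1\quad\text{for every }j. \tag{5}$$

*Proof* We may assume that $\varepsilon\le1$ and that each $u_j$ is continuous and strictly increasing on all of $I$. Put $\theta_0(t):=t$ and

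$$e_j:=2^{-j}\min\{\varepsilon,|u_1|,\dots,|u_{j-1}|\}.$$

The function $e_j$ is continuous, and $e_j(t_j)>0$.

Suppose that a continuous strictly increasing $\theta_{j-1}$ is given. Choose a compact interval $J_j\subseteq I$ that has $t_j$ in its interior, misses $t_1,\dots,t_{j-1}$, and satisfies $\operatorname{osc}_{J_j}\theta_{j-1}\le\min_{J_j}e_j$. Let $\theta_j=\theta_{j-1}$ outside $\operatorname{int}J_j$. Let $\theta_j=\theta_{j-1}(t_j)+u_j$ on a closed interval about $t_j$, contained in $\operatorname{int}J_j$ and so small that these values lie in the interior of $\theta_{j-1}(J_j)$. Interpolate affinely on the two remaining pieces. Then $\theta_j$ is continuous and strictly increasing, and $|\theta_j-\theta_{j-1}|\le e_j$ on $I$.

The functions $\theta_j$ converge uniformly to a continuous nondecreasing $\theta$ with $|\theta(t)-t|\le\varepsilon(t)$. Fix $j$ and $l>j$. On a neighbourhood of $t_j$ we have $\theta_l=\theta_j=\theta(t_j)+u_j$, while $|\theta-\theta_l|\le2^{-l}|u_j|$ on $I$. Letting $l\to\infty$ proves (5). By (5) and density, $\theta$ is not constant on any interval. □

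For a sequence $p=\{p_n\}$ in $[\frac14,\frac34]$, let $\nu_p$ be the probability measure on $[0,1]$ under which the binary digits are independent and the $n$-th digit is $0$ with probability $p_n$. Its distribution function $P_p$ is an increasing homeomorphism of $[0,1]$. The next argument is classical for constant sequences.

**Lemma 4** *Let $p,q$ be two such sequences and let $t\in[0,1)$. If*

$$\frac{P_p(t')-P_p(t)}{P_q(t')-P_q(t)}\to c\in(0,\infty)\quad\text{as }t'\to t\text{ in }[0,1],$$

*then $p_n-q_n\to0$.*

*Proof* Let $I_n$ be the half-open dyadic interval of length $2^{-n}$ that contains $t$. Applying the hypothesis at its two endpoints gives $r_n:=\nu_p(I_n)/\nu_q(I_n)\to c$. Thus $r_n/r_{n-1}\to1$. This quotient is either $p_n/q_n$ or $(1-p_n)/(1-q_n)$. □

Taking $p_n\equiv\frac13$ and $q_n\equiv\frac12$ shows that Salem's function $S:=P_p$ [18] has no finite nonzero derivative on $[0,1)$. Extended by $S(s+1)=S(s)+1$, it gives the example in the introduction.

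## 3 Recovering the quasi-subdifferential

**Theorem 1** *Let $\mathbb H$ be separable, and let $h$ be continuous, quasi-convex and nonconstant. The following are equivalent.*

(a) *Every local minimizer of $h$ is global.*

(b) *For some scale $\theta$, the set $\partial^{\mathrm G}h_\theta(x)$ contains a nonzero vector for every $x\in D_h$.*

(c) *For some scale $\theta$, we have $\overline{\operatorname{co}}\,\partial^{\mathrm G}h_\theta(x)=\partial^{\mathrm Q}h(x)$ for every $x\in D_h$.*

*Suppose that they hold, and let $\varepsilon:h(D_h)\to(0,\infty)$ be continuous. Then the scale in* (c) *can be chosen with the following further properties.*

(i) *$|\theta(t)-t|\le\varepsilon(t)$ for all $t\in h(D_h)$.*

(ii) *For $x\in D_h$, the set $\partial^{\mathrm G}h_\theta(x)$ is a cone that contains $\partial^{\mathrm G}h_\vartheta(x)$ for every scale $\vartheta$.*

(iii) *There is a countable set $Y$ of points of Fréchet differentiability of $h_\theta$ such that, for $x\in D_h$, every element of $\partial^{\mathrm G}h_\theta(x)$ is obtained from a sequence in $Y$.*

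*Proof* (c) implies (b) because $\partial^{\mathrm Q}h(x)\ne\{0\}$ on $D_h$.

Suppose that (a) fails. Then some $x\in D_h$ minimizes $h$ on an open ball $B$ about $x$. For small $s>0$, the open set $B\cap\big((1-s)x+s\operatorname{lev}^<_h(x)\big)$ is nonempty. By quasi-convexity, $h=h(x)$ on this set. Hence $\partial^{\mathrm G}h_\theta=\{0\}$ there for every $\theta$, and (b) fails.

Now assume (a). By Lemma 1(iii), $I:=h(D_h)$ is the open interval $(\inf h,\sup h)$.

*Step 1: construction of $\theta$.* Fix countably many charts covering $D_h$, and a countable base of nonempty open subsets of $\mathbb H$. Enumerate all triples $((U_j,v_j),O_j,\kappa_j)$ consisting of one of these charts, a basic open set $O_j\subseteq U_j$ and a rational number $\kappa_j>0$.

By Lemma 1(iii), removing finitely many level sets from $O_j$ leaves a nonempty open set. By Lemma 1(iv), we can therefore choose inductively points $y_j\in O_j$, strongly smooth in the chart $(U_j,v_j)$, whose levels $t_j:=h(y_j)$ are distinct. The set $Y:=\{y_j\}$ is dense in $D_h$, so $\{t_j\}$ is dense in $I$.

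Define $u_j$ near $t_j$ by

$$u_j\big(h(y_j+sv_j)\big):=\kappa_js\quad\text{for small }|s|.$$

By Lemma 1(iii), $u_j$ is well defined, continuous and strictly increasing. Let $\theta$ be given by Lemma 3. If $\inf h$ is attained, we first decrease $\varepsilon$ so that $\varepsilon(t)\le(t-\inf h)/2$, and then set $\theta(\inf h):=\inf h$. In either case $\theta$ is a scale satisfying (i).

By (5), the function $s\mapsto h_\theta(y_j+sv_j)$ has derivative $\kappa_j$ at $0$. Lemma 2 shows that $h_\theta$ is Fréchet differentiable at $y_j$, and that in the chart $(U_j,v_j)$,

$$h_\theta'(y_j)=\kappa_jg(y_j). \tag{6}$$

Fix $x\in D_h$ and one of the chosen charts $(U,v)$ with $x\in U$. Let $L$ be the set of weak limits of sequences $\{g(x_i)\}$, where the points $x_i\to x$ are smooth. By Lemma 1, $\emptyset\ne L\subseteq G(x)$.

*Step 2: $\partial^{\mathrm G}h_\vartheta(x)\subseteq\mathbb R_+L$ for every scale $\vartheta$.* Let $x_i\to x$ and $h_\vartheta'(x_i)\rightharpoonup\xi\neq0$. For large $i$, we have $x_i\in A_\vartheta\cap U$. By Lemma 2, $x_i$ is smooth and $h'_\vartheta(x_i)=c_ig(x_i)$, where $c_i=\langle h_\vartheta'(x_i),v\rangle>0$. Thus $c_i\to c:=\langle\xi,v\rangle$. Since $\|g(x_i)\|\le M$ and $\xi\ne0$, we have $c>0$. Hence $\xi/c\in L$.

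*Step 3: every element of $\mathbb R_+L$ is a weak limit of derivatives of $h_\theta$ at points of $Y$ tending to $x$.* Let $\kappa\ge0$, and let $x_i\to x$ be smooth points with $g(x_i)\rightharpoonup\xi$. Let $d$ be a metric for the weak topology of $\mathbb B(0,M)$. By Lemma 1(ii), for each $i$ there is an index $j=j(i)$, belonging to the chart $(U,v)$, such that

$$x_i\in O_j\subseteq\mathbb B(x_i,1/i),\qquad|\kappa_j-\kappa|<1/i,\qquad d(m,g(x_i))<1/i\ \text{ for all }m\in G(O_j).$$

Then $y_{j(i)}\to x$, and (6) gives $h_\theta'(y_{j(i)})\rightharpoonup\kappa\xi$.

Steps 2 and 3 show that $\partial^{\mathrm G}h_\theta(x)=\mathbb R_+L$, and they prove (ii) and (iii).

*Step 4: $G(x)\subseteq\overline{\operatorname{co}}\,L$.* Suppose that $g_0\in G(x)\setminus\overline{\operatorname{co}}\,L$. There are $w$ and $\beta$ with $\langle g_0,w\rangle>\beta>\sup_{\xi\in L}\langle\xi,w\rangle$. Replacing $w$ by $w-\beta v$, we may take $\beta=0$.

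For large $i$, choose smooth points $x_i\in U$ with $\|x_i-x-w/i\|\le i^{-2}$. Eventually $\langle g_0,x_i-x\rangle>0$, so $h(x_i)>h(x)$ by (3). Consequently $\langle g(x_i),x_i-x\rangle\ge0$, which gives $\langle g(x_i),w\rangle\ge-M/i$. A weak subsequential limit $\xi$ of $\{g(x_i)\}$ belongs to $L$ and satisfies $\langle\xi,w\rangle\ge0$. This is a contradiction.

Since $\partial^{\mathrm Q}h(x)=\mathbb R_+G(x)$ is closed and convex, it equals $\overline{\operatorname{co}}(\mathbb R_+L)$. This proves (c). □

*Remark 1* (a) The convex hull is needed. For $h(x)=\max\{x_1,x_2\}$ on $\mathbb R^2$, every derivative of every rescaling is parallel to a coordinate axis, whereas $\partial^{\mathrm Q}h(0)=\mathbb R^2_+$.

(b) Let $f$ satisfy the hypotheses of Theorem 1 and condition (a) there. At every point of $D_f$, the cone $\partial^{\mathrm G}f_\theta(x)$ contains a unit vector, and that vector belongs to $\partial^{\mathrm Q}f(x)$. Thus, at non-minimizing iterates, the directions in [4, Algorithm 1] can always be taken from the generalized Gâteaux subdifferential of one fixed equivalent objective. This is an existence statement. We do not claim that $\theta$ can be computed efficiently.

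The definitions in [4] allow any Hilbert space. In large spaces, a single function can defeat all scales.

**Theorem 2** *Suppose that $\mathbb H$ contains an orthonormal family of the cardinality of the continuum. Then there is a continuous quasi-convex $h$, all of whose local minimizers are global, with the following property: for every scale $\theta$, the inclusion $\partial^{\mathrm G}h_\theta(x)\subseteq\{0\}$ holds on a nonempty open subset of $D_h$.*

*Proof* Index an orthonormal family $\{e_\theta\}$ by the continuous strictly increasing functions $\theta:[0,\infty)\to\mathbb R$. With Salem's function $S$, define

$$u_\theta(s):=\begin{cases}0,&s\le1,\\ \theta^{-1}\big(\theta(0)+(\theta(1)-\theta(0))S(s-1)\big),&1\le s\le2,\\ s-1,&s\ge2,\end{cases}$$

and put $h(x):=\sup_\theta u_\theta(\langle x,e_\theta\rangle)$.

On $\mathbb B(x,\frac12)$, only the finitely many indices with $\langle x,e_\theta\rangle>\frac12$ can give a nonzero term. Hence $h$ is finite and continuous. It is quasi-convex, and its range is $[0,\infty)$. If $h(x)>0$, then $h(\lambda x)<h(x)$ for $0<\lambda<1$, so all local minimizers are global.

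On the open ball of radius $\frac12$ about $\frac32e_\theta$, we have $h>0$ and

$$h_\theta(x)=\theta(0)+(\theta(1)-\theta(0))\,S(\langle x,e_\theta\rangle-1).$$

By Lemma 4, every Gâteaux derivative of $h_\theta$ in this ball is zero. □

## 4 The set of nonzero derivatives

The proof of Theorem 1 prescribes the derivative at only countably many points, at most one on each level. We now ask whether a better scale could make nonzero derivatives common enough to be found by sampling.

Let $\mu$ be a nondegenerate Gaussian probability measure on a separable space $\mathbb H$. Its covariance operator $Q$ is injective with dense range, and $\mu$ has full support.

**Lemma 5** *Let Assumption 1 hold and let $\theta$ be a scale.*

(i) *$\mu(\{h=t\})=0$ for every $t>\inf h$.*

(ii) *$\mu(A_\theta\cap h_\theta^{-1}(T))=0$ for every Lebesgue null Borel set $T\subseteq\mathbb R$.*

(iii) *If $\dim\mathbb H\ge2$ and $h$ is injective on $A_\theta$, then $\mu(A_\theta)=0$.*

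(iv) *If $h_\theta$ is locally Lipschitz, then $\mu(A_\theta)>0$.*

*Proof* It suffices to work in a chart $(U,v)$ with $v=Qw$. Let $\Xi$ be a random vector with law $\mu$. Put $Z:=\langle\Xi,w\rangle/\langle v,w\rangle$ and $\Xi_0:=\Xi-Zv\in w^\perp$. These variables are jointly Gaussian and uncorrelated, hence independent, and $Z$ is nondegenerate.

It follows that a Borel set is $\mu$-null if and only if it meets the line $y+\mathbb Rv$ in a set of length zero for almost every value $y$ of $\Xi_0$. If $\dim\mathbb H\ge2$, the law of $\Xi_0$ has no atoms, because $\langle\Xi_0,u\rangle=\langle\Xi,u\rangle$ for $u\perp v$.

On the part of each such line in $U$, the function $\varphi(s):=h_\theta(y+sv)$ is continuous and strictly increasing. This proves (i).

For a Borel set $B$ on which $\varphi'$ exists and is finite, we have $|\varphi(B)|=\int_B\varphi'$. By Lemma 2, a Borel subset of $A_\theta\cap U$ on such a line therefore has length zero if and only if its image under $h_\theta$ does. This proves (ii).

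Under the hypothesis of (iii), the images of $A_\theta\cap U\cap(y+\mathbb Rv)$ for distinct $y\in w^\perp$ are pairwise disjoint. Only countably many of them can have positive measure, and (iii) follows.

In (iv), $\varphi'>0$ on a set of positive length on every line of direction $v$ that meets $U$. A locally Lipschitz real function on $\mathbb H$ is Gâteaux differentiable $\mu$-almost everywhere [14]. Hence $\mu(A_\theta\cap U)>0$. □

### 4.1 The best scale for Gaussian sampling

When $\mathbb H=\mathbb R^n$, call a Borel set $N\subseteq D_h$ *leafwise null* if $\mathcal H^{n-1}(N\cap\{h=t\})=0$ for every $t$, where $\mathcal H^{n-1}$ is Hausdorff measure.

**Theorem 3** *Let Assumption 1 hold, and put $V(t):=\mu(\{h\le t\})$.*

(i) *$V$ is a scale, and $\mu(A_\theta\setminus A_V)=0$ for every scale $\theta$.*

(ii) *Let $\mathbb H=\mathbb R^n$ with $n\ge2$. Up to Lebesgue null sets, $D_h\setminus A_V$ is the largest leafwise null set. In particular, some rescaling of $h$ has a nonzero gradient almost everywhere on $D_h$ if and only if every leafwise null set is Lebesgue null.*

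*Proof* (i) The function $V$ is continuous on $h(\mathbb H)$ by Lemma 5(i). It is strictly increasing there because $\mu$ has full support.

Let $\nu$ be the image of $\mu$ under $h_\theta$, and let $W$ be its distribution function. Then $h_V=W\circ h_\theta$. Let $\nu_1\le\nu$ be the image of the restriction of $\mu$ to $A_\theta$. By Lemma 5(ii), $\nu_1$ has a density, and this density is at most $W'$ almost everywhere. Hence $W$ has a finite positive derivative $\nu_1$-almost everywhere. The chain rule now gives $x\in A_V$ for $\mu$-almost every $x\in A_\theta$.

(ii) If $F:\mathbb R^n\to\mathbb R$ is Fréchet differentiable at each point of a Borel set $B$, then

$$\int_B\|\nabla F\|\,dx=\int_{\mathbb R}\mathcal H^{n-1}\big(B\cap F^{-1}(r)\big)\,dr. \tag{7}$$

To see this, split $B$ into countably many measurable sets on which $F$ is Lipschitz, and apply the coarea formula to Lipschitz extensions [9, 3.1.8 and 3.2.11].

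In $\mathbb R^n$, smooth points are strongly smooth. By Lemma 2, $h_V$ is therefore Fréchet differentiable on $A_V$. If $N$ is leafwise null, (7) with $F=h_V$ and $B=N\cap A_V$ shows that $N\cap A_V$ is Lebesgue null.

Conversely, let $Z$ be the set of points of $D_h$ where $h_V$ has Fréchet derivative zero. Real-valued quasi-convex functions on $\mathbb R^n$ are Fréchet differentiable almost everywhere [6]. Hence $Z$ differs from $D_h\setminus A_V$ by a null set. By (7), there is a Lebesgue null Borel set $T$ such that $Z\setminus h_V^{-1}(T)$ is leafwise null. By the definition of $V$, the map $h_V$ sends the restriction of $\mu$ to $D_h$ to Lebesgue measure on an interval. Thus $Z\cap h_V^{-1}(T)$ is null. This proves the first assertion, and the second follows from (i). □

### 4.2 A function for which every scale fails almost everywhere

Even the best scale can have success probability zero.

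**Theorem 4** *Let $\mathbb H$ be separable with $\dim\mathbb H\ge2$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a quasi-convex $f:\mathbb H\to\mathbb R$ with the following properties.*

(i) *$\frac12\|x\|\le f(x)\le2\|x\|$, and $0$ is the only local minimizer of $f$.*

(ii) *On each bounded set, $|f(x)-f(y)|\le C\omega(\|x-y\|)$ for some constant $C$.*

(iii) *For $t>0$, the set $\{f=t\}$ is a $C^\infty$ hypersurface bounding a strictly convex body.*

(iv) *For every scale $\theta$, each level set of $f$ contains at most one point at which $\theta\circ f$ has a nonzero Gâteaux derivative.*

(v) *For every scale $\theta$, the set of all such points is null for every nondegenerate Gaussian measure.*

*Proof* *Construction.* Normalize $\omega(1)=1$, so that $2^n\omega(2^{-n})\ge1$ for $n\ge0$. Choose positive integers $n_1<n_2<\cdots$ such that $2^n\omega(2^{-n})\ge2^k$ whenever $n\ge n_k$. With $k(n):=\#\{k:n_k\le n\}$, we have

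$$2^{k(n)}\le2^n\omega(2^{-n}). \tag{8}$$

Let $\{a_{n_k}\}_k$ be a dense sequence in $\mathbb B(0,\frac1{50})$, and put $a_n:=0$ for all other $n$. Every tail of $\{a_{n_k}\}$ is dense in this ball, so

$$\langle a_n,w\rangle\to0\quad\Longrightarrow\quad w=0. \tag{9}$$

For $\|x\|<3$, put

$$p_n^0(x):=\tfrac12+\langle a_n,x\rangle,\qquad p_n^1(x):=\tfrac12-\langle a_n,x\rangle.$$

Both numbers lie in $[\frac14,\frac34]$. Let $\nu_x$ and $P(\cdot,x)$ be the measure and distribution function associated with $\{p_n^0(x)\}$ in Section 2. We have $P(1,x)=1$. If $t\in[0,1)$ has binary digits $t_n$, then

$$P(t,x)=\sum_{n:\,t_n=1}p_1^{t_1}(x)\cdots p_{n-1}^{t_{n-1}}(x)\,p_n^0(x).$$

The term with index $n$ is a product of $n$ affine functions, each bounded by $\frac34$ and with gradient of norm at most $\frac1{50}$. The series may thus be differentiated termwise any number of times. In particular,

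$$\|\nabla_xP\|\le\tfrac1{50}\sum_nn\left(\tfrac34\right)^{n-1}=\tfrac{16}{50},\qquad\|\nabla^2_xP\|\le\tfrac1{2500}\sum_nn(n-1)\left(\tfrac34\right)^{n-2}=\tfrac{128}{2500}.$$

For $t\in[0,1]$, define

$$\Phi_t(x):=\|x\|^2-1-3P(t,x),$$

and let $R:=\{x:1\le\|x\|\le2\}$. The preceding bounds give

$$\nabla^2\Phi_t\succeq\mathrm{Id},\qquad\|\nabla\Phi_t\|\le5\ \text{ on }\mathbb B(0,2),\qquad\langle\nabla\Phi_t(x),x\rangle\ge1\ \text{ on }R. \tag{10}$$

For $x\in R$, the function $t\mapsto\Phi_t(x)$ decreases continuously and strictly from $\|x\|^2-1$ to $\|x\|^2-4$. It therefore has a unique zero $\tau(x)\in[0,1]$. Note that $\tau=0$ on the inner sphere of $R$ and $\tau=1$ on the outer sphere. We may thus define

$$f(0):=0,\qquad f(x):=2^k\big(1+\tau(2^{-k}x)\big)\quad\text{for }x\in2^kR,\ k\in\mathbb Z.$$

This function satisfies $f(2x)=2f(x)$.

*Proof of* (i) *and* (iii). The bounds in (i) are immediate. By the last inequality in (10), $f$ is strictly increasing along rays from $0$, so it has no other local minimizer. For $t\in[0,1)$,

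$$\{f\le1+t\}=\{x\in\mathbb B(0,2):\Phi_t(x)\le0\},$$

and $\{f=1+t\}$ is the zero set of $\Phi_t$. Together with (10) and the identity $f(2x)=2f(x)$, this proves (iii) and the quasi-convexity of $f$.

*Proof of* (ii). Let $x,y\in R$ with $t:=\tau(x)<t':=\tau(y)$. Choose $n\ge1$ with $2^{1-n}\le t'-t<2^{2-n}$. The interval $[t,t']$ contains a dyadic interval of length $2^{-n}$, whose $\nu_x$-measure is at least $r:=2^{-n-k(n)}$. By (10),

$$3r\le3\big(P(t',x)-P(t,x)\big)=\Phi_{t'}(y)-\Phi_{t'}(x)\le5\|x-y\|.$$

Concavity and (8) give $\omega(r)\ge2^{-k(n)}\omega(2^{-n})\ge2^{-n}$. Therefore

$$t'-t\le4\omega(r)\le7\omega(\|x-y\|).$$

By scaling and concavity,

$$|f(x)-f(y)|\le7\max\{1,2^k\}\,\omega(\|x-y\|)\quad\text{for }x,y\in2^kR.$$

For points in adjacent shells, use an intermediate point of the segment $[x,y]$ on their common sphere. In the remaining case we may assume $\|y\|\ge2\|x\|$, and then $|f(x)-f(y)|\le2\|y\|\le4\|x-y\|$. Since $\omega(r)/r$ is bounded away from zero for bounded $r>0$, (ii) follows. In particular, $f$ is continuous and satisfies Assumption 1.

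*Proof of* (iv). A derivative at the minimizer $0$ must vanish. Since $f(2x)=2f(x)$ and $\theta$ is arbitrary, it suffices to treat levels $1+t$ with $t\in[0,1)$.

Let $x\in A_\theta$ with $f(x)=1+t$. Apply Lemma 2 in a chart with $v=x$. It shows that $s\mapsto f_\theta((1+s)x)$ has a derivative $\kappa\in(0,\infty)$ at $0$.

For $t'\in[0,1]$, let $s=s(t')$ be the unique number with $(1+s)x\in R$ and $\tau((1+s)x)=t'$. As $t'\to t$, we have $s\to0$ and

$$\theta(1+t')-\theta(1+t)=(\kappa+o(1))\,s. \tag{11}$$

The differentiable convex functions $\sigma\mapsto\Phi_{t'}((1+\sigma)x)$ converge pointwise near $0$ to $\sigma\mapsto\Phi_t((1+\sigma)x)$. Their derivatives therefore converge locally uniformly [17, Theorem 25.7]. Hence

$$3\big(P(t',x)-P(t,x)\big)=\Phi_{t'}((1+s)x)-\Phi_{t'}(x)=\big(\langle\nabla\Phi_t(x),x\rangle+o(1)\big)\,s. \tag{12}$$

By (10), (11) and (12), the quotient

$$\frac{\theta(1+t')-\theta(1+t)}{P(t',x)-P(t,x)}$$

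has a finite positive limit as $t'\to t$.

If $y\in A_\theta$ lies on the same level, the same conclusion holds with $y$ in place of $x$. Dividing the two quotients eliminates $\theta$. Lemma 4 then gives

$$\langle a_n,x-y\rangle=p^0_n(x)-p^0_n(y)\to0,$$

and $x=y$ by (9).

*Proof of* (v). This follows from (iv) and Lemma 5(iii). □

*Remark 2* (a) Take $\omega(r)=r\log(e/r)$ for $0<r\le1$ and $\omega(r)=1$ for $r\ge1$. Then $f$ is Hölder continuous of every order $p<1$ on bounded sets. By (i), it also has a sharp minimum and satisfies the Hölder condition of [4, Definition 6] with $p=1$ for the unconstrained problem. By (iii), its unit quasi-subgradient is unique at every $x\ne0$. Nevertheless, whatever scale is used, evaluating the derivative at a nondegenerate Gaussian point almost surely fails to return a nonzero vector.

(b) The condition on $\omega$ is sharp. By Lemma 5(iii) and (iv), no locally Lipschitz function satisfying Assumption 1 has property (iv) or property (v) of Theorem 4. The restriction on the dimension is needed for (v): on the real line, $|x|$ is a rescaling of every even function that is continuous and strictly increasing in $|x|$, and in general each monotone branch can be rescaled to become affine.

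(c) Theorem 1 applies to $f$. One rescaling of $f$ thus yields every quasi-subgradient at every $x\neq0$ as a limit of Fréchet derivatives, although almost all of its derivatives vanish. For this function, the use of at most one point per level in the proof of Theorem 1 is forced.

## 5 Conclusion

For continuous quasi-convex functions on separable Hilbert spaces, the inclusion $\partial^{\mathrm G}\subseteq\partial^{\mathrm Q}$ of [4] has a converse after a change of scale. One rescaling makes weak limits of derivatives generate the quasi-subdifferential at all non-minimizing points exactly when all local minimizers are global. The limit in the definition of $\partial^{\mathrm G}$ is essential. In dimension at least two, there are functions arbitrarily close to Lipschitz regularity for which no rescaling has a nonzero derivative on a set of positive Gaussian measure.

Under the continuum hypothesis, Theorems 1 and 2 show that the recovery result holds precisely in the separable Hilbert spaces. Without that hypothesis, we do not know whether it holds in nonseparable spaces of density less than the continuum.
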